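# Unique retrieval capacity of the Hebbian-Hopfield network

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [22], Stojnic characterized the loads at which a pattern stored in a Hebbian-Hopfield network is surrounded by an energy well. We ask how many fixed points that well contains. Equivalently, we ask whether the retrieved state depends on the cue and on the order of the updates. For $m$ random binary patterns of length $n$, the answer changes at $m=n/\log n$, which is **twice** the exact retrieval capacity. Below this load, every cue near a given pattern and every update order give the same output, including its wrong bits. For $m=n/(\log n+c)$, the number $N_n$ of possible outputs has a limit law:

$$\lim_{n\to\infty}\mathbb P(N_n=k)=e^{\lambda^2/2}\,\frac{\mathbb P(N^*_\lambda=k)}{k},\qquad \lambda^2=\frac2\pi e^{-c}.$$

Here $N^*_\lambda$ counts the stable states of an infinite spin glass built on a Poisson process. Just above this window, $N_n$ diverges. At linear loads we show that the well contains exponentially many smaller wells, each with its own extensive energy barrier.

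**Index Terms: Hopfield network; Associative memory capacity; Metastable states; Poisson limit.**

## 1 Introduction

A Hopfield network [11] recalls a pattern by descending an energy function from a nearby cue. Two capacities are classical. One asks that the descent return the pattern exactly. The other tolerates a small fraction of errors and asks that the descent be trapped in a well around the pattern.

The second capacity is studied in [22] through the minimal energy on Hamming spheres around the pattern. That profile locates the well, but it does not say whether the descent has one possible endpoint or many. The difference matters: if the endpoint is unique, two noisy copies of a pattern produce identical outputs, even when those outputs contain errors. We determine the load at which this property is lost.

### 1.1 Relevant prior work

***(i) Exact retrieval.*** A given pattern is a fixed point up to $m\approx n/(2\log n)$, and all patterns are fixed points up to $m\approx n/(4\log n)$ [16]; see [4] for converse bounds. In the latter regime, Komlós and Paturi [14] proved that every cue within distance $0.024n$ converges to the pattern. This is the closest uniqueness result we know of, and it requires the pattern itself to be stable.

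***(ii) Approximate retrieval.*** Following [22], an *AGS well* is an energy well around the pattern, as in [3]. An *NLT barrier* around a state is a Hamming sphere on which the energy is everywhere higher than at its center [19, 15, 23]. The corresponding capacities are evaluated in [22] as $0.138n$ and $0.130n$. The limiting free energy was recently identified in [2]. These results concern the leading order of the energy and do not resolve individual fixed points.

***(iii) Counting fixed points.*** Gardner [8] computed the exponential rate of the *expected* number of fixed points at a given distance from a pattern. Rigorous first moment estimates appear in [7]. A large expectation does not imply that several fixed points typically exist. The spurious memories constructed in [9] are mixtures of patterns and lie at distance of order $n$ from each of them. For the zero-field Sherrington-Kirkpatrick (SK) model, strongly stable states were obtained by second moment methods in [17, 6]; see also [12].

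### 1.2 Our contributions

Theorem 1 locates the unique retrieval capacity, its critical window, and the law of the number of outputs in that window. At these loads the pattern has, on average, of order $\sqrt{n/\log n}$ unstable bits, so it cannot serve as the reference fixed point. Theorem 2 treats the linear loads of [22]. Both theorems concern binary patterns. Loads between $(1+c_0)n/\log n$ and the linear scale are not covered.

Several ingredients have known antecedents:

- We condition on a state being stable and then remove the resulting size bias, as in planting arguments [1].
- Local fields near zero are scarce in a ground state, an observation going back to [20].
- Generic weights improve the normal approximation of a sum of signs, as in [13].
- Our lower bounds shift the disorder and count preimages, in the spirit of the isolation lemma [18].

## 2 Mathematical setup

The $m\ge2$ patterns are independent and uniform in $\{\pm1\}^n$. After a change of signs, the pattern to be retrieved is $\mathbf 1$. The other $p=m-1$ patterns are the rows of a sign matrix $G$ with columns $\xi_1,\dots,\xi_n$. For $i\ne j$ set $J_{ij}=\xi_i^T\xi_j$ and $W_{ij}=1+J_{ij}$, and let both diagonals be zero. The local fields and the energy are

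$$h(x)=Wx,\qquad H(x)=-\tfrac12x^TWx,\qquad x\in\{\pm1\}^n.$$

We write $x^D$ for $x$ with the coordinates in $D$ flipped, $x_D$ for $x$ with the coordinates outside $D$ set to zero, and $1_D$ for the indicator of $D$. Then

$$H(x^D)-H(x)=2\sum_{i\in D}x_ih_i(x)-2x_D^TWx_D.\tag{1}$$

A state is *stable* if $x_ih_i(x)\ge0$ for all $i$. The dynamics flips neurons violating this condition one at a time, in any order, until it reaches a stable state. Each flip lowers $H$.

Let $d$ be the Hamming distance and $\mathcal B(\delta)=\{x:d(x,\mathbf 1)\le\delta n\}$. Let $N_n$ be the number of stable states in $\mathcal B(\delta)$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The abbreviation "whp" means with probability tending to one.

### 2.1 Unique retrieval capacity

Let $u_1<u_2<\cdots$ be a Poisson process of intensity $2\lambda$ on $(0,\infty)$. Let $g_{ij}=g_{ji}$, $i<j$, be independent standard normals, independent of the process, and let $g_{ii}=0$. Define $N^*_\lambda$ as the number of finite sets $D$ such that

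$$D=\Big\{i:\ u_i<\sum_{j\in D}g_{ij}\Big\}.\tag{2}$$

The empty set qualifies, so $N^*_\lambda\ge1$. We will see that $N^*_\lambda$ is almost surely finite. Set $N^*_0=1$ and

$$\lambda_n=\sqrt{2n/\pi}\;e^{-n/(2m)}.$$

**Theorem 1.** *There are absolute constants $\delta_0,c_0>0$ such that the following holds for each fixed $\delta\in(0,\delta_0]$.*

1. *If $\lambda_n\to0$, then whp $N_n=1$, and every trajectory started in $\mathcal B(\delta/2)$ ends at this one state.*
2. *If $\lambda_n\to\lambda\in(0,\infty)$, then $\mathbb P(N_n=k)\to e^{\lambda^2/2}\,\mathbb P(N^*_\lambda=k)/k$ for every $k\ge1$. The limit is a probability law with mean $e^{\lambda^2/2}$.*
3. *If $\lambda_n\to\infty$ and $m\le(1+c_0)n/\log n$, then whp $N_n\ge e^{\lambda_n}$.*

In all three cases the proof shows that whp $N_n$ is exactly the number of possible outputs from cues in $\mathcal B(\delta/2)$.

Define the *unique retrieval capacity* $m_c$ as the largest integer such that $\mathbb P(N_n=1)\ge1/2$ for all $m\le m_c$. Parts 1 and 3 give

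$$m_c=\frac{n}{\log n+O(1)}.$$

### 2.2 NLT barriers inside the AGS well

Fix $0<\delta_1<\delta\le0.05$. Let $\mathcal W$ be the event that the minimum of $H$ over $\mathcal B(\delta)$ is attained in $\mathcal B(\delta_1)$. This expresses the existence of an AGS well at finite $n$.

Call a state $y$ *$\eta$-protected* if $H(y')\ge H(y)+\eta^2n^2$ whenever $d(y,y')=\lfloor\eta n\rfloor$.

**Theorem 2.** *Let $m/n\to\alpha\in(0,0.15]$. There are $c,\eta>0$ such that, outside an event of probability $o(1)$, the event $\mathcal W$ implies the following. The ball $\mathcal B(\delta)$ contains at least $e^{cn}$ disjoint balls of radius $\lfloor\eta n\rfloor$ with $\eta$-protected centers. In particular, $N_n\ge e^{cn}$.*

The allowed loads and radii include the critical ones found in [22]. For $\alpha\le0.05$, Newman's argument [19] verifies $\mathcal W$ directly. Indeed, for $|S|=k$, a Chernoff bound gives

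$$\mathbb P\big(H(\mathbf 1^S)\le H(\mathbf 1)\big)\le e^{-\sqrt{k(n-k)}/2}(4/3)^{p/2}.$$

For $k/n$ sufficiently close to $0.001$, this is at most $e^{-0.0085n}$, while $\binom nk\le e^{0.008n}$. Hence $\mathcal W$ holds whp with $\delta=0.001$ and $\delta_1$ slightly smaller.

### 2.3 Standard estimates

A $p\times t$ random sign matrix $\Xi$ satisfies $\|\Xi^T\Xi-pI\|\le C(\sqrt{p(t+s)}+t+s)$ with probability at least $1-2e^{-s}$ [26, Theorem 5.39 and its proof]. Combine this with a union bound, Hoeffding's inequality, and the usual bound on the norm of a square sign matrix. For $m\le n$, whp,

$$\|G\|\le3\sqrt n,\qquad\max_{i,j}|W_{ij}|\le\sqrt m\log n,\qquad\|W_{TT}\|\le C\Big(\sqrt{mt\log\tfrac{en}t}+t\log\tfrac{en}t\Big).\tag{3}$$

The last bound holds simultaneously for all $t$ and all sets $T$ of size $t$.

We also use the following consequence of Chebyshev's inequality.

**(F)** If $Y$ is a square matrix and $s$ is a sign vector, at least half of the entries of $Ys$ have absolute value at most $2\|Y\|$.

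## 3 Connection to a Poisson spin glass

We first solve a model with independent external fields. Section 4.1 reduces the Hopfield network to it.

Let $K\to\infty$ along a sequence. For each $K$ take a finite set $A$, a vector $\gamma\in\mathbb R^A$, and a symmetric $A\times A$ matrix $B$ with zero diagonal, all deterministic. Let $Z\in\mathbb R^A$ be standard normal. Define

$$v=\gamma+KZ,\qquad u_i(x)=x_i\big(v_i+\tfrac12(Bx)_i\big),\qquad f_i=\frac{\phi(\gamma_i/K)}K,\qquad\Lambda=\sum_{i\in A}f_i.$$

We call the $u_i(x)$ the *margins* of $x\in\{\pm1\}^A$. Put $\bar x=\operatorname{sign}(v)$ and $\varepsilon=K^{-0.1}$. A state is *weakly stable* if all its margins are at least $-\varepsilon$. Let $N^+$ count the weakly stable states, and let $N^-$ count the states whose margins are all at least $\varepsilon$.

The almost surely unique maximizer $x^*$ of $\frac12v^Tx+\frac18x^TBx$ has nonnegative margins. Thus $N^+\ge1$.

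Let $\mu_q$ be the $q$-th standard normal moment and set $\Psi^{(q)}_{ij}=B_{ij}^q-\mu_q$. The sequence is *admissible* if, for each fixed $q\ge1$ and all large $K$,

$$|A|,\ \|\gamma\|_\infty\le K^{1.01},\qquad\max|B_{ij}|\le(\log K)^2,\qquad\|B\|\le K^{0.51},\qquad\|\Psi^{(q)}\|\le K^{0.95}.\tag{4}$$

**Lemma 1.** *Consider an admissible sequence and weights $0\le w_i\le K^{-0.97}$ with $\sum_iw_i=O(1)$. Fix $k$ and integers $q_{ab}\ge0$. Uniformly over signs $\sigma_{a,i}$,*

$$\sum_{i_1,\dots,i_k\text{ distinct}}\ \prod_aw_{i_a}\prod_{a<b}(\sigma_{a,i_a}\sigma_{b,i_b}B_{i_ai_b})^{q_{ab}}=\Big(\sum_iw_i\Big)^k\prod_{a<b}\mu_{q_{ab}}+o(1).$$

*Proof.* Tuples with repeated indices contribute at most $K^{-0.97}(\log K)^{O(1)}$, so we may include them. Replace the coupling factors by $\mu_{q_{ab}}$ one at a time. Odd moments vanish, so $(\pm B_{ij})^q-\mu_q=(\pm1)^q\Psi^{(q)}_{ij}$.

With the other $k-2$ indices fixed, each replacement error is a bilinear form $y^T\Psi^{(q)}y'$ with $|y_i|,|y'_i|\le w_i(\log K)^{O(1)}$. Since $\|w\|_2^2=O(K^{-0.97})$, the total error is at most $K^{-0.02}(\log K)^{O(1)}$. ∎

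By the method of moments, the couplings among $k$ sites sampled with such weights converge to independent standard normals, provided $\sum_i w_i$ stays bounded away from zero.

**Theorem 3.** *Consider an admissible sequence.*

*(a) Whp every weakly stable $x$ satisfies $d(x,\bar x)\le K^{0.69}$. On the same event, this remains true if $B$ is replaced by any matrix of norm at most $K^{0.51}$.*

*(b) If $\Lambda\to\lambda\in[0,\infty)$, then whp $N^+=N^-$, and $N^+$ converges in distribution to the law $e^{\lambda^2/2}\,\mathbb P(N^*_\lambda=k)/k$, $k\ge1$.*

*(c) If $\Lambda\to\infty$, then whp $N^-\ge e^{1.5\Lambda}$.*

*Proof of (a).* If $x$ is weakly stable and $x_i\ne\bar x_i$, then $|v_i|\le\varepsilon+\frac12|(Bx)_i|$. Since $\|Bx\|_2^2\le K^{2.03}$, at most $K^{0.68}$ sites have $|(Bx)_i|>K^{0.675}$. The expected number of sites with $|v_i|\le K^{0.675}$ is at most $K^{0.685}$. Markov's inequality finishes the proof. ∎

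### 3.1 Bounded intensity: proof of (b)

***(i) Typical states.*** The function $r=\phi/\Phi$ is 1-Lipschitz and satisfies $r(t)\le1+|t|$. For a fixed state $x$, the margins are independent $N(t_i,K^2)$ variables, where $t_i=x_i(\gamma_i+\frac12(Bx)_i)$ and $|t_i|\le K^{1.02}$. Set

$$w_i(x)=r(t_i/K)/K\le K^{-0.97}.$$

The variables $\bar w_i=r(\bar x_i\gamma_i/K)/K$ are independent, bounded by $K^{-0.97}$, and have means $2f_i$. Hence $\sum_i\bar w_i\to2\lambda$ in probability. By (a), whp every weakly stable $x$ satisfies

$$\sum_i|w_i(x)-\bar w_i|\le K^{0.69-0.97}+\|Bx\|_1/K^2=o(1).$$

So there are numbers $\eta_K\to0$ such that whp all weakly stable states belong to the deterministic set

$$\mathcal T=\Big\{x:\ \Big|\sum_iw_i(x)-2\lambda\Big|\le\eta_K\Big\}.$$

***(ii) The view from a typical state.*** Fix any sequence of states $x\in\mathcal T$. Let $\mathbb P_x$ denote the law conditioned on $x$ being weakly stable. Write $u_i=u_i(x)$, $w_i=w_i(x)$, $\tilde B_{ij}=x_ix_jB_{ij}$, and $T_L=\{i:u_i\le L\}$. The margins of $x^D$ are

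$$u_i(x^D)=\pm\Big(u_i-\sum_{j\in D}\tilde B_{ij}\Big),\tag{5}$$

with the minus sign exactly when $i\in D$.

Under $\mathbb P_x$ the $u_i$ are independent. Their densities on $[-\varepsilon,\infty)$ satisfy

$$\frac{\phi((u-t_i)/K)}{K\,\Phi((t_i+\varepsilon)/K)}=(1+o(1))\,w_i$$

uniformly in $i$ and in $u\le K^{0.9}$. For fixed $L$ and $k$, the joint density of having $T_L=\{i_1,\dots,i_k\}$ with prescribed margins is therefore $(1+o(1))e^{-2\lambda L}\prod_aw_{i_a}$.

By Lemma 1, the margins in $T_L$ and their couplings $\tilde B$ converge in law to the model of Section 2.1 restricted to $[0,L]$.

***(iii) Excluding large rearrangements.*** Suppose $x^D$ is weakly stable. By (5),

$$u_i\le\varepsilon+\sum_{j\in D}\tilde B_{ij}\qquad(i\in D).\tag{6}$$

For $1\le L\le K^{0.9}$ we have $\pi_i:=\mathbb P_x(i\in T_L)\le3Lw_i$. By (F), half of $D$ lies in $T_{3K^{0.51}}$. Thus, whp under $\mathbb P_x$, every such $D$ has $|D|\le K^{0.52}$. Then (4) and (6) give $D\subset T_{K^{0.53}}$.

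We now descend through dyadic scales. Let $1\le L\le2K^{0.53}$ and put $Y_{ij}=\sqrt{\pi_i\pi_j}B_{ij}$. Then $\|Y\|^2\le9L^2K^{-0.92}\le L$, and Lemma 1 gives $\|Y\|_F^2\le CL^2$.

Expand $\mathbb E_x\operatorname{tr}(B_{T_LT_L}^4)$ over closed walks. Walks with a repeated vertex have nonnegative weight and contribute $O(L^3)$ by Lemma 1. Walks on four distinct vertices contribute at most $\operatorname{tr}Y^4\le\|Y\|^2\|Y\|_F^2=O(L^3)$. Lemma 1 also gives $\mathbb E_x\sum_{i,j\in T_L}B_{ij}^{30}=O(L^2)$. By the Markov and Chebyshev inequalities, the bounds

$$|T_L|\le CL,\qquad\|B_{T_LT_L}\|\le L^{0.8},\qquad\max_{i,j\in T_L}|B_{ij}|\le L^{0.1}\tag{7}$$

hold with probability $1-O(L^{-0.2})$. Here and below the constants may depend on $\lambda$.

Fix a large power of two $L_1$. With probability $1-O(L_1^{-0.2})$, (7) holds for all dyadic $L\in[L_1,2K^{0.53}]$. Suppose that $D\subset T_L$ for such an $L\ge L_1^2$. By (6) and (F), half of $D$ lies in $T_{3L^{0.8}}$, so $|D|=O(L^{0.8})$. Applying (6) again gives $u_i=O(L^{0.9})$ on $D$, and hence $D\subset T_{L/2}$. By induction, $D\subset T_{L_1^2}$.

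For any $D\subset T_{L_1^2}$ and any site with $L/2<u_i\le L$, where $L\ge L_1^2$, the sum in (5) is $O(L_1^2L^{0.1})$. If $u_i>K^{0.53}$, the sum is $O(L_1^2\log^2K)$. Hence there is a constant $L_2$ such that sites outside $T_{L_2}$ always keep a margin larger than one.

Up to probability $O(L_1^{-0.2})+o(1)$, both $N^+$ and $N^-$ are thus determined by the configuration in $T_{L_2}$.

The same moment bounds, and hence (7), hold in the Poisson model at all scales. Every finite $D$ lies in some $T_L$, so the same descent applies there. In particular $N^*_\lambda<\infty$ almost surely. Ties in (2) have probability zero, so step (ii) yields

$$(N^+,N^-)\Rightarrow(N^*_\lambda,N^*_\lambda)\quad\text{under }\mathbb P_x.\tag{8}$$

The sequence $x$ was arbitrary, so this convergence is uniform over $\mathcal T$.

***(iv) Removing the size bias.*** Put $Q_K=\sum_{x\in\mathcal T}\mathbb P(x\text{ is weakly stable})$. For bounded $F$, step (i) and (8) give

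$$\begin{aligned}\mathbb EF(N^+,N^-)&=\sum_{x\in\mathcal T}\mathbb P(x\text{ is weakly stable})\ \mathbb E_x\frac{F(N^+,N^-)}{N^+}+o(1)\\&=Q_K\Big(\mathbb E\frac{F(N^*_\lambda,N^*_\lambda)}{N^*_\lambda}+o(1)\Big)+o(1).\end{aligned}$$

Taking $F=1$ shows that $Q_K\to1/\mathbb E[1/N^*_\lambda]$. It remains to prove that

$$\mathbb E[1/N^*_\lambda]=e^{-\lambda^2/2}.\tag{9}$$

For $\lambda>0$ we may compute $\lim Q_K$ along any admissible sequence. We choose an SK model and use a first moment computation of the kind in [24].

Take $|A|=k$, $\gamma=0$, $K=k\phi(0)/\lambda$, and independent standard normal couplings. There are events $\mathcal G_k$, of probability tending to one, on which (4) holds for all $q\le q_k$, where $q_k\to\infty$ slowly. These events are invariant under $B_{ij}\mapsto x_ix_jB_{ij}$.

On $\mathcal G_k$, every state satisfies $|\sum_iw_i(x)-2\lambda|\le K^{-0.48}$, so we can take $\mathcal T$ to be the whole cube. Therefore $\mathbb E[N^+1_{\mathcal G_k}]\to1/\mathbb E[1/N^*_\lambda]$. By sign symmetry,

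$$\mathbb E[N^+1_{\mathcal G_k}]=\mathbb E\Big[1_{\mathcal G_k}\prod_{i=1}^k2\Phi(z_i)\Big],\qquad z_i=\frac{\frac12(B\mathbf 1)_i+\varepsilon}K.$$

We have $\log2\Phi(z)=2\phi(0)z-2\phi(0)^2z^2+O(|z|^3)$. The sum of the linear terms is Gaussian and converges to $N(0,2\lambda^2)$. The sum of the quadratic terms converges in probability to $-\lambda^2/2$, and the remainder tends to zero.

By concavity, the product is at most the exponential of the sum of the linear terms, so it is uniformly integrable. Its expectation tends to $e^{\lambda^2-\lambda^2/2}$. This proves (9). ∎

### 3.2 Large intensity: proof of (c)

In this subsection $u_i=u_i(x^*)$ and $T_L=\{i:u_i<L\}$.

***(i) Few margins are small.*** Given $I\subset A$ and signs $\sigma$, the maximizer subject to $x_I=\sigma$ does not depend on $(v_i)_{i\in I}$. Thus the event $\{x^*_I=\sigma,\ I\subset T_L\}$ confines each $v_i$, $i\in I$, to an interval of length $L$ determined by the fields outside $I$. In particular $\mathbb P(u_i<L)\le L/K$, so whp $\min_iu_i\ge\varepsilon$.

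At most $K^{0.43}$ sites satisfy $|(B\,\mathbb E\bar x)_i|>K^{0.8}$. They form a deterministic set, so whp none of them lies in $T_5$. Hoeffding's inequality and part (a) show that whp $\|B(x^*-\mathbb E\bar x)\|_\infty\le K^{0.8}$. Hence the event

$$\mathcal F=\{|(Bx^*)_i|\le2K^{0.8}\text{ for all }i\in T_5\}$$

holds whp.

On $\mathcal F$, the intervals above lie where the density of $v_i$ is at most $2f_i$. Moreover, comparing $x^*$ with a flip of two coordinates gives $x_i^*x_j^*B_{ij}\le u_i+u_j$. Lemma 1, with weights $f_i/\Lambda$, now bounds the factorial moments:

$$\begin{aligned}\mathbb E\big[(|T_5|)_k1_{\mathcal F}\big]&\le10^k\sum_{\sigma\in\{\pm1\}^k}\ \sum_{i_1,\dots,i_k\text{ distinct}}\ \prod_af_{i_a}\prod_{a<b}1\{\sigma_a\sigma_bB_{i_ai_b}\le10\}\\&=(20\Lambda)^k\Big(\Phi(10)^{\binom k2}+o(1)\Big).\end{aligned}$$

Therefore $\limsup\mathbb P(|T_5|>0.1\Lambda)\le200^k\,\Phi(10)^{\binom k2}$ for every $k$. Letting $k\to\infty$ shows that whp $|T_5|\le0.1\Lambda$.

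***(ii) Shifting the fields.*** Define

$$\tilde v_i=v_i+x_i^*\quad(i\in T_3),\qquad\tilde v_i=v_i-x_i^*\quad(i\notin T_3).$$

Let $\rho$ be the density of $v$. By (a) and step (i),

$$\log\frac{\rho(\tilde v)}{\rho(v)}=\frac1K\sum_i\bar x_iZ_i+o_{\mathbb P}(1)=2\Lambda+o_{\mathbb P}(1).$$

Here we used that $K^{-1}\sum_i\bar x_iZ_i$ has mean $2\Lambda$ and variance at most $|A|/K^2$.

Let $\Gamma$ be the event that $\min_iu_i\ge\varepsilon$, $|T_5|\le0.1\Lambda$, and $\rho(v)\le e^{-1.9\Lambda}\rho(\tilde v)$. It holds whp.

Let $\mathcal S(\tilde v)$ be the set of states whose margins under the fields $\tilde v$ are all at least $1+\varepsilon$. On $\Gamma$ it contains $x^*$. Since $\|v-\tilde v\|_\infty\le1$, we also have $N^-\ge|\mathcal S(\tilde v)|$.

The map $v\mapsto\tilde v$ is piecewise a translation. A preimage of $\tilde v$ in $\Gamma$ is determined by $x^*\in\mathcal S(\tilde v)$ and by the subset $T_3$ of $T_5$. The set $T_5$ is itself determined by $\tilde v$ and $x^*$, because it consists of the sites whose new margin is below $4$. Hence there are at most $2^{0.1\Lambda}|\mathcal S(\tilde v)|$ preimages in $\Gamma$. Changing variables gives

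$$\mathbb E\big[1/N^-;\,\Gamma\big]\le e^{-1.9\Lambda}\,2^{0.1\Lambda}\int\rho(\tilde v)\,d\tilde v\le e^{-1.8\Lambda}.$$

Markov's inequality proves (c). ∎

## 4 Realization in the Hopfield network

### 4.1 Loads near $n/\log n$: proof of Theorem 1

We may assume $\lambda_n\le n^{c_0}$, so $m=o(n)$. Write $X\prec Y$ if whp $|X|\le((1+\lambda_n)\log n)^CY$ for an absolute constant $C$. Only finitely many such constants occur. We choose $c_0$ small enough that all these factors are $o(n^{0.0001})$.

***(i) Trapping and a first localization.*** By (3), we can choose $\delta_0$ so that whp $\|W_{SS}\|\le n/8$ for all $|S|\le\delta_0n$. Also $\mathbb E\|J\mathbf 1\|_2^2\le n^2m=o(n^3)$. Then (1) gives, whp and uniformly over these $S$,

$$\tfrac74n|S|-o(n^2)\le H(\mathbf 1^S)-H(\mathbf 1)\le\tfrac94n|S|+o(n^2).$$

A trajectory started in $\mathcal B(\delta/2)$ therefore cannot reach the boundary of $\mathcal B(\delta)$. In particular $N_n\ge1$.

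If $\mathbf 1^S\in\mathcal B(\delta)$ is stable, then $h_i(\mathbf 1)\le2(W1_S)_i$ on $S$. By (F), half of the sites in $S$ satisfy $h_i(\mathbf 1)\le4\|W_{SS}\|\le n/2$.

The variable $h_i(\mathbf 1)-(n-1)$ is a sum of $p(n-1)$ independent signs. Hence

$$\mathbb P(h_i(\mathbf 1)\le\tau n)\le2e^{-(1-\tau)^2n/(2m)}\qquad(0\le\tau\le\tfrac12).\tag{10}$$

If $n/m\ge9\log n$, this forces $S=\emptyset$ whp, and the theorem follows. Passing to subsequences, we may therefore assume $n/m<9\log n$, so that $m\asymp n/\log n$.

Now (10) with $\tau=1/2$ gives $|S|\le n^{0.9}$ whp. By (3), $\|W_{SS}\|\le n^{0.96}$. A second application of (10) gives

$$|S|\prec\sqrt n\quad\text{for all stable }\mathbf 1^S\in\mathcal B(\delta).\tag{11}$$

***(ii) Setting aside a few patterns.*** The last $p'=\lfloor n^{0.54}\rfloor$ patterns will supply the independent fields of Section 3. Write $\xi_i=(\xi_i^0,\xi_i')$, and correspondingly $J=J^0+J'$ and $W=W^0+J'$. The bounds (3) also apply to $W^0$. Define

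$$a=W^0\mathbf 1,\qquad x^0=\operatorname{sign}(a),\qquad f_0=\frac{\phi(\sqrt{n/m})}{\sqrt{nm}}=\frac{\lambda_n}{2n\sqrt m},$$

with $\operatorname{sign}(0)=1$.

**Lemma 2.** *Fix $k$. Condition on $\xi_1^0,\dots,\xi_k^0$, and assume that their mutual inner products are at most $\sqrt m\log n$ in absolute value. For intervals $I_i\subset[-n^{0.8},n^{0.8}]$ of length at least $n^{0.7}$,*

$$\mathbb P(a_i\in I_i\text{ for all }i\le k)=(1+O(n^{-0.1}))\prod_{i\le k}f_0|I_i|.$$

*Proof.* We have $a_i=n+(\xi_i^0)^Tb+O(\sqrt n\log n)$, where $b=\sum_{j>k}\xi_j^0$. Tusnády's inequality [5] couples the coordinates of $b$ with independent standard normals $Z_\mu$ so that

$$|b_\mu-\sqrt{n-k}\,Z_\mu|\le2+Z_\mu^2/4.$$

The errors are independent, centered and subexponential. By Bernstein's inequality, replacing $b$ by $\sqrt{n-k}\,Z$ changes each $a_i$ by at most $n^{0.55}$, outside an event of probability $O(e^{-cn^{0.1}})$. This probability is negligible because $f_0\ge n^{-6}$.

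The Gaussian vector $(n+\sqrt{n-k}\,(\xi_i^0)^TZ)_{i\le k}$ has covariance $nm(I+O(n^{-0.4}))$. Its density on $[-2n^{0.8},2n^{0.8}]^k$ is $f_0^k(1+O(n^{-0.2}\log n))$. Enlarging and shrinking the intervals by $2n^{0.55}$ proves the lemma. ∎

The assumption on the inner products fails with probability smaller than any power of $n$. For any deterministic interval $I$ as in Lemma 2, Markov's inequality gives the first bound below. The second follows from (10) applied to $W^0$:

$$\#\{i:a_i\in I\}\prec|I|/\sqrt n,\qquad\#\{i:a_i\le n^{0.8}\}\prec\sqrt n.\tag{12}$$

We also claim that, for $t\in\{0,\pm n^{0.772}\}$,

$$\max_i\Big|\sum_{j:\,a_j<t}W^0_{ij}\Big|\prec n^{0.75}.\tag{13}$$

To see this, let $S_i=\{j\ne i:a_j-W^0_{ij}<t\}$. By (12), this set has size $\prec\sqrt n$ and differs from $\{j:a_j<t\}$ in $\prec n^{0.2}$ sites. Those sites contribute $\prec n^{0.7}$ to the sum. The vector $\sum_{j\in S_i}\xi_j^0$ is independent of $\xi_i^0$ and has norm at most $\|G\|\sqrt{|S_i|}\prec n^{0.75}$. Hoeffding's inequality in $\xi_i^0$ and a union bound over $i$ prove (13).

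***(iii) Freezing most neurons.*** Let

$$A=\{i:-n^{0.772}\le a_i<n^{0.772}\}.$$

By (12), $|A|\prec n^{0.272}$. Since $x^0$ is independent of $J'$, Hoeffding's inequality gives $\|J'x^0\|_\infty\prec n^{0.77}$. Together with (13), this yields $\|h(x^0)-a\|_\infty\prec n^{0.77}$.

Suppose that $x$ differs from $x^0$ exactly on a set $D$ with $|D|\prec\sqrt n$, and that $x_ih_i(x)\ge0$ on $D$. Then

$$|a_i|\le\|h(x^0)-a\|_\infty+2|(Wx^0_D)_i|\qquad(i\in D).$$

By (3) and (F), half of $D$ satisfies $|a_i|\prec n^{0.77}$. So $|D|\prec n^{0.27}$ by (12), and then $\|h(x)-a\|_\infty\prec n^{0.77}$ by the entrywise bound in (3). Outside $A$, the field $h_i(x)$ is therefore nonzero and has the sign of $a_i$.

This argument applies to every stable state in $\mathcal B(\delta)$, by (11) and (12). It also applies to every state that equals $x^0$ outside $A$ and satisfies the stability conditions on $A$. Hence whp $N_n$ is exactly the number of states of the latter kind.

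We identify such a state with its restriction to $A$. For $i\in A$,

$$h_i(x)=c_i+(\xi_i')^TM+(W_{AA}x)_i,\qquad c_i=\sum_{j\notin A}W^0_{ij}x_j^0,\qquad M=\sum_{j\notin A}\xi_j'x_j^0.\tag{14}$$

The difference $a_i-c_i$ is the sum of the two sums in (13) with $t=\pm n^{0.772}$. Thus $\max_i|c_i-a_i|\prec n^{0.75}$.

***(iv) Handling the external fields.*** Call $((\xi_i^0)_{i\le n},M)$ the *environment*. Take fresh independent standard normals $\zeta_i$ and set

$$V_i=(\xi_i')^TM+n^{1/4}\zeta_i,\qquad\sigma^2=\|M\|_2^2+\sqrt n.$$

Given the environment, the $V_i$ with $i\in A$ are i.i.d. Whp $\sigma^2=np'(1+O(n^{-0.2}))$ and $\|M\|_\infty\le\sqrt n\log n$. The characteristic function of $V_i/\sigma$ is

$$\chi(t)=e^{-t^2\sqrt n/(2\sigma^2)}\prod_\mu\cos(tM_\mu/\sigma).$$

We compare it with $e^{-t^2/2}$ in three ranges.

- For $|t|\le n^{0.01}$, Taylor expansion gives $|\chi(t)-e^{-t^2/2}|\le Ct^4e^{-t^2/2}(\log n)^2/p'$.
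- For $n^{0.01}\le|t|\le\sigma$, put $s=|t|/\sigma\in[n^{-0.761},1]$. For each fixed $s$ in this interval, averaging over $M$ gives
$$\mathbb E\prod_\mu\cos^2(sM_\mu)=\Big(\frac{1+(\cos2s)^{n-|A|}}2\Big)^{p'}\le e^{-cn^{0.018}}.$$
By Markov's inequality, whp the integral of $|\chi|^2$ over this range is smaller than any power of $n$.
- For $|t|>\sigma$, the Gaussian factor in $\chi$ gives the same conclusion.

By Plancherel's theorem, the density of $V_i/\sigma$ is within $O((\log n)^2/p')$ of $\phi$ in $L^2$. Both laws are subgaussian with parameter one. Cauchy-Schwarz on $[-\log n,\log n]$ bounds their total variation distance by $(\log n)^3/p'$.

Since $|A|(\log n)^3/p'\to0$, the whole vector $(V_i)_{i\in A}$ is conditionally within $o(1)$ of $N(0,\sigma^2I)$ in total variation, whp over the environment. Up to this error, we have the model of Section 3 with

$$v_i=\frac{c_i+V_i}{2\sqrt m},\qquad\gamma_i=\frac{c_i}{2\sqrt m},\qquad B=\frac{J^0_{AA}}{\sqrt m},\qquad K=\frac\sigma{2\sqrt m}\asymp n^{0.27}\sqrt{\log n}.$$

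***(v) Handling admissibility and the intensity.*** The bounds on $|A|$, $\gamma$ and $B$ in (4) follow from (3) and step (iii). In particular $\|B\|\prec n^{0.136}$, and the same holds for $W_{AA}/\sqrt m$.

For the last condition in (4), remove the bounded diagonal of $\Psi^{(q)}$ and expand the trace of its fourth power. The vector $(J^0_{12},J^0_{23},J^0_{34},J^0_{41})$ is a sum of $p-p'$ i.i.d. bounded centered vectors with identity covariance. After division by $\sqrt m$, each of its moments agrees with that of four independent standard normals up to $O(n^{-0.4})$.

Apply Lemma 2 to the event that the vertices of a walk lie in $A$. With $\nu=2n^{1.772}f_0\prec n^{0.272}$, the expected trace is at most

$$C_q\big(\nu^4n^{-0.1}+\nu^3+\nu^2+1\big).$$

Hence $\|\Psi^{(q)}\|\prec n^{0.247}$, which is below $K^{0.95}$.

Next, $\Lambda=(2\sqrt m/\sigma)\sum_{i\in A}\phi(c_i/\sigma)$. Replace $c_i$ by $a_i$ and $\sigma$ by $\sqrt{np'}$. Then replace the summand by a step function of $a_i$, with steps of length between $n^{0.7}$ and $2n^{0.7}$. The total change is $\prec n^{-0.02}|A|/K$, which is $o(1)$.

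By Lemma 2 with $k=1,2$, the resulting sum has mean $2n\sqrt m\,f_0+o(1)$ and variance $o(1)$. Therefore

$$\Lambda=\lambda_n+o_{\mathbb P}(1).\tag{15}$$

***(vi) Comparing the counts.*** By (14),

$$\frac{h_i(x)}{2\sqrt m}-v_i-\frac12(Bx)_i=\frac1{2\sqrt m}\Big(\sum_{j\in A\setminus\{i\}}(1+J'_{ij})x_j-n^{1/4}\zeta_i\Big).\tag{16}$$

Whp, the states counted by $N_n$ are weakly stable for the fields $v$ and the matrix $W_{AA}/\sqrt m$. By Theorem 3(a), these states and those counted by $N^+$ all satisfy $d(x,\bar x)\le K^{0.69}\le n^{0.19}$.

Given the environment, $\bar x_j$ depends only on $(\xi_j',\zeta_j)$. So $\sum_{j\in A\setminus\{i\}}\xi_j'\bar x_j$ is independent of $\xi_i'$. Its norm is whp at most $3\sqrt{p'|A|}$, by the operator norm bound for a $p'\times|A|$ sign matrix. Hoeffding's inequality gives $\|J'_{AA}\bar x\|_\infty\prec n^{0.41}$.

Since $\max|J'_{ij}|\prec n^{0.27}$, replacing $\bar x$ by $x$ adds $\prec n^{0.46}$. Thus (16) is $\prec n^{-0.04}$, which is smaller than $\varepsilon$. We conclude that whp

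$$N^-\le N_n\le N^+.$$

Every subsequence has a further subsequence along which, almost surely, the environments are admissible, the total variation error in step (iv) vanishes, and $\Lambda-\lambda_n\to0$. Applying Theorem 3 conditionally on the environment proves Theorem 1. ∎

### 4.2 Linear loads: proof of Theorem 2

We adapt the shift of Section 3.2, this time acting on the patterns themselves. The notation of Sections 3 and 4.1 is no longer in force. Constants $c,C>0$ may depend on $\alpha$, $\delta_1$ and $\delta$, but not on the small fixed parameter $\epsilon>0$.

Put $X=G/\sqrt n$, with columns $X_j$, and normalize the margins as $u_i(x)=x_ih_i(x)/n$. Then

$$\frac{h(x)}n=\frac{\mathbf 1^Tx}n\,\mathbf 1+X^TXx-\frac mn\,x.\tag{17}$$

On $\mathcal W$, let $x=\mathbf 1^S\in\mathcal B(\delta_1)$ be a minimizer of $H$ over $\mathcal B(\delta)$, chosen by a fixed rule. It is stable. Let $T=\{i:u_i(x)\le\epsilon^{0.95}\}$.

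**Lemma 3.** *For each sufficiently small $\epsilon$ there are deterministic sets $R\subset\{1,\dots,n\}$ with the following property. Put $b_0=X1_{R^c}$. Outside an event of probability $o(1)$, the event $\mathcal W$ implies:*

1. $b_0^TX1_{S\cap R}\le-cn$.
2. *Each of $R\setminus S$ and $R^c\setminus S$ contains at least $cn$ sites with $u_i(x)\ge1/2$.*
3. $\|b_0\|_\infty\le n^{1/4}$ *and* $\sum_j|X_j^Tb_0|\,1\{|X_j^Tb_0|>\epsilon^{-0.01}\}\le\epsilon^{10}n$.
4. $|T|\le\epsilon^{1.71}n$.

*Proof.* By averaging, it suffices to take $R$ uniformly random and independent of $G$.

Condition on two columns and apply the central limit theorem. The corresponding variables $h_j(\mathbf 1)/n$ converge to independent $N(1,\alpha)$ variables. Likewise, the variables $X_j^Tb_0-\frac pn1\{j\notin R\}$ converge in pairs to independent $N(0,\alpha/2)$ variables. All their moments are bounded, so the relevant empirical averages converge. Together with Hoeffding's inequality, this proves item 3.

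It also shows that at least $cn$ sites have $h_j(\mathbf 1)\le-n$. Each such site either lies in $S$ or, by stability, satisfies $|(W1_S)_j|\ge n/2$. Since $\|W\|\le Cn$, we get $|S|\ge cn$.

For a fixed nonempty set $I$, the moment generating function of $\|G1_I\|_2^2/|I|$ is dominated at positive arguments by that of $\chi_p^2$. This variable therefore exceeds $p+2\sqrt{pt}+2t$ with probability at most $e^{-t}$. There are at most $e^{0.199n}$ sets of size at most $0.05n$. Taking $t=0.2n$ gives $1_S^TW1_S\le0.8n|S|$ whp.

Since $H(x)\le H(\mathbf 1)$, identity (1) now yields

$$1_S^TW\mathbf 1\le0.8n|S|,\qquad\text{and hence}\qquad1_S^TJ\mathbf 1\le-cn^2.$$

Given $G$, the quantity in item 1 has mean $1_S^TJ\mathbf 1/(4n)$ and variance $O(n)$. This proves item 1.

Next, $\sum_{i\notin S}u_i(x)\ge\mathbf 1^TWx/n\ge n-o(n)-1.6|S|\ge0.9n$, while $\sum_iu_i(x)^2\le Cn$. Thus at least $cn$ sites outside $S$ have margin at least $1/2$. The independent set $R$ splits them almost evenly, which proves item 2.

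For item 4, put $\tau=\epsilon^{0.95}$ and $Q_{ij}=x_ix_jW_{ij}/n$. Suppose $T$ contains a set $T_1$ of size $\lfloor\tau^{1.8}n\rfloor$. By (3), $\|Q_{T_1T_1}\|\le\tau^{0.89}$. Averaging over subsets gives $T_2\subset T_1$, of size $t=\lfloor\tau^{1.9}n\rfloor$, with

$$1_{T_2}^TQ1_{T_2}\ge-2\tau^{0.99}t.$$

Again by (3), $\|Q_{T_2T_2}\|\le\tau^{0.94}$.

We also have $\|Q_{T_2T_2}\|_F^2\ge ct^2/n$, whp for all sets of this size. Indeed, the Hanson-Wright inequality [21] gives

$$\mathbb P\big(\xi^TY\xi\le\tfrac12\operatorname{tr}Y\big)\le2e^{-c\operatorname{tr}Y/\|Y\|}$$

for a random sign vector $\xi$ and a positive semidefinite $Y$. Apply it to $\|G_I^TG_{I'}\|_F^2$, where $I,I'$ are disjoint sets of $\lfloor t/2\rfloor$ columns, conditionally on $G_I$ with $\|G_I\|\le3\sqrt n$. The failure probability is $e^{-\Omega(n^2)}$, which survives a union bound.

We now use Gaussian rounding [10]. Take a centered Gaussian vector $g$ with covariance $I+\tau^{-0.94}Q_{T_2T_2}$, and let $D=\{i\in T_2:g_i>0\}$. Then

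$$\mathbb E\,1_D^TQ1_D=\sum_{i\ne j\in T_2}Q_{ij}\Big(\frac14+\frac{\arcsin(\tau^{-0.94}Q_{ij})}{2\pi}\Big)\ge-\tau^{0.99}t+c\tau^{0.96}t>\tau t.$$

By (1), some $x^D\in\mathcal B(\delta)$ has lower energy than $x$. This contradiction proves item 4. ∎

***(i) Shifting a sign matrix.*** Let $\theta\in\mathbb R^p$ satisfy $\|\theta\|_\infty\le n^{1/4}$, and let $\sigma\in\{0,\pm1\}^n$. The *$(\theta,\sigma)$-shift* overwrites each $G_{\mu i}$ by $\operatorname{sign}(\theta_\mu\sigma_i)$, independently and with probability $|\theta_\mu\sigma_i|/\sqrt n$. Let $X^{\rm new}$ be the normalized result. The shift has two properties.

**(S1)** If $\|X\|\le4$, then whp $\|X^{\rm new}-X-\theta\sigma^T/n\|\le n^{-0.1}$.

The mean of this matrix is $-\operatorname{diag}(|\theta|/\sqrt n)\,X\operatorname{diag}(|\sigma|)$, which has norm $O(n^{-1/4})$. Its centered entries are independent, bounded by $2/\sqrt n$, and have variance $O(n^{-5/4})$. The matrix Bernstein inequality [25] bounds the norm of the centered part by $n^{-1/8}\log n$ whp.

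**(S2)** Suppose $\sigma$ is fixed and $\theta$ depends only on the columns outside the support of $\sigma$. If the input is uniform, the output has density

$$\prod_{\mu,i}(1+\theta_\mu\sigma_iX^{\rm new}_{\mu i})\le\exp(\theta^TX^{\rm new}\sigma)$$

with respect to the uniform law. This follows by conditioning on the untouched columns.

***(ii) Two shifts.*** Assume $\mathcal W$, (3), and the conclusions of Lemma 3. We construct $s\in\{0,\pm1\}^n$ by a fixed rule.

Start with $s=x_T$. Among the sites in item 2, assign signs to at most $|T|$ sites of $R^c\setminus S$ so that $s^T1_{R^c}=0$. Then assign signs to at most $2|T|$ such sites of $R\setminus S$ so that $s^Tx=0$. The support $U$ of $s$ satisfies $|U|\le\epsilon^{1.7}n$.

Let $z=Xx_{U^c}$. Obtain $a$ from $z$ by setting to zero the coordinates larger than $n^{1/4}$ in absolute value. There are at most $9\sqrt n$ such coordinates. Apply the $(\sqrt\epsilon\,a,s)$-shift and call the result $X^{(1)}$.

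Let $b$ be $X^{(1)}1_{R^c}$ with its coordinates clipped to $[-n^{1/4},n^{1/4}]$, and let $r=1_{(S\cap R)\setminus U}$. Apply the $(\epsilon b,r)$-shift and call the result $\tilde X$. The second shift leaves the columns outside $R$ unchanged, so $b$ is a function of $\tilde X$.

Call an outcome $(X,X^{(1)},\tilde X)$ of this construction *good* if the conclusion of (S1) holds for both shifts. The probability that $\mathcal W$ holds but no good triple results is $o(1)$.

For a good triple, $s^T1_{R^c}=0$ gives $\|b-b_0\|_2\le n^{0.4}$. Also $\|\tilde X-X\|\le C\epsilon$. By item 1 and the bound on $|U|$, the exponents in (S2) satisfy

$$\sqrt\epsilon\,a^TX^{(1)}s\le C\epsilon^{1.35}n,\qquad\epsilon\,b^T\tilde Xr\le-c\epsilon n.\tag{18}$$

***(iii) Counting preimages.*** Define the *type* of a good triple as

$$\kappa=\big(s,\ T,\ \mathbf 1^Tx,\ z-a,\ \|a\|_2^2\big).$$

The entries of $\sqrt n\,z$ are integers of absolute value at most $n$. Hence there are at most $e^{\epsilon^{1.6}n}$ types.

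Fix $x$ and $\kappa$. Then $s$ and $r$ are fixed, and both shifts, viewed as operations on arbitrary input matrices, satisfy the assumptions of (S2). Apply (S2) to the first shift and then to the second, using (18). For each output matrix, the probability of a good triple with this output, this minimizer and this type is at most

$$e^{-c_1\epsilon n}\,2^{-pn},$$

where $c_1>0$ does not depend on $\epsilon$.

Let $\mathcal Y(\tilde X,\kappa)$ be the set of minimizers of all good triples with output $\tilde X$ and type $\kappa$. Summing the last bound over outputs, types and minimizers gives

$$\mathbb P\big(\text{the triple is good and }|\mathcal Y(\tilde X,\kappa)|\le e^{c_1\epsilon n/2}\big)\le e^{\epsilon^{1.6}n-c_1\epsilon n/2}=o(1).$$

We may therefore assume that $|\mathcal Y(\tilde X,\kappa)|>e^{c_1\epsilon n/2}$. At most $e^{\epsilon^{1.05}n}$ of its elements lie within distance $\epsilon^{1.1}n$ of $x$. We show that every other element is protected in the *original* network $X$.

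***(iv) Transferring stability.*** Let $y\in\mathcal Y(\tilde X,\kappa)$ with $\ell:=d(x,y)\ge\epsilon^{1.1}n$. Let $X'$, $a'$ and $r'$ belong to a good triple with minimizer $y$, output $\tilde X$ and type $\kappa$. The two triples share $b$, $s$ and $T$. In particular $y=s$ on $T$ and $s^Ty=0$. By (S1),

$$X-X'=\frac{\sqrt\epsilon}n(a'-a)s^T+\frac\epsilon n\,b(r'-r)^T+E,\qquad\|E\|\le4n^{-0.1}.\tag{19}$$

The state $x$ is stable for $X$, the state $y$ is stable for $X'$, and $\mathbf 1^Tx=\mathbf 1^Ty$. By (17), the vectors $X^TXx$ and $X'^TX'y$ differ by at least $2m/n$ at every site where $x_i\ne y_i$. Since the two triples share $z-a$,

$$\frac{2m}n\sqrt\ell\le3\|Xx-X'y\|_2+C\epsilon\sqrt n\le3\|a-a'\|_2+C\epsilon^{0.85}\sqrt n.$$

As $\sqrt\ell\ge\epsilon^{0.55}\sqrt n$, it follows that $\|a-a'\|_2\ge c\sqrt\ell$.

The vectors $a$ and $a'$ have equal norms, and both vanish on the support of $z-a$. Hence

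$$(a'-a)^TX'y=\tfrac12\|a-a'\|_2^2+(a'-a)^TX'y_U\ge c\ell.\tag{20}$$

By (17) and (19), passing from $X'$ to $X$ changes the normalized fields of $y$ by

$$\frac{\sqrt\epsilon}n\big((a'-a)^TX'y\big)\,s+\frac\epsilon n\big(b^TX'y\big)(r'-r)+\frac\epsilon n\big((r'-r)^Ty\big)X^Tb_0+e,$$

where $\|e\|_1=o(n)$. The first term vanishes outside $U$. The second vanishes on $U$ and has entries $O(\epsilon)$. At site $j$, the third is at most $(\epsilon\ell/n)|X_j^Tb_0|$ in absolute value.

At a site with $|X_j^Tb_0|\le\epsilon^{-0.01}$, the margin of $y$ in the network $X$ therefore satisfies

$$u_j(y)+|e_j|\ge\begin{cases}(c\sqrt\epsilon-\epsilon^{0.99})\,\ell/n,&j\in T,\\[2pt]\frac12-C\sqrt\epsilon,&j\in U\setminus T,\\[2pt]\epsilon^{0.95}-C\epsilon-\epsilon^{0.99},&j\notin U.\end{cases}$$

The first line uses (20). Each of the three bounds exceeds $\epsilon^2$. At the remaining sites the additional loss is at most $\epsilon|X_j^Tb_0|$. Item 3 of Lemma 3 then gives

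$$\sum_j\big(\epsilon^2-u_j(y)\big)_+\le\epsilon^{10}n.$$

***(v) The barriers.*** Put $\eta=\epsilon^5$. If $|D|=\lfloor\eta n\rfloor$, then $\|W_{DD}\|\le\epsilon^{2.4}n$ by (3). Identity (1) gives

$$H(y^D)-H(y)\ge2n\big(\epsilon^2|D|-\epsilon^{10}n-\epsilon^{2.4}|D|\big)\ge\eta^2n^2.$$

So $y$ is $\eta$-protected. Since $y\in\mathcal B(\delta_1)$, its ball of radius $\lfloor\eta n\rfloor$ lies in $\mathcal B(\delta)$.

A ball of radius $2\eta n$ has at most $e^{\epsilon^4n}$ points. A greedy selection therefore gives at least $e^{c_1\epsilon n/4}$ disjoint balls with protected centers. The minimum of $H$ over each of them is attained away from its boundary, and so is a stable state. ∎

## 5 Conclusion

A Hebbian-Hopfield memory keeps returning a single output well after it stops returning the stored pattern exactly. Exact retrieval of a typical pattern ends near $n/(2\log n)$, and unique retrieval ends at $n/(\log n+O(1))$. For $m=n/(\log n+c)$, the number of outputs converges to a law with mean $\exp(e^{-c}/\pi)$. At linear loads, the AGS well of [22] contains exponentially many NLT barriers.

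Two questions remain open. We have not treated loads with $(1+c_0)n/\log n<m=o(n)$. We also expect that $\log N_n$ has order $\lambda_n^2$ throughout the sublinear range above the critical window, whereas Theorem 1 proves only a lower bound of order $\lambda_n$ near that window.
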